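# Sharp Limits of Corruption Estimation in Multi-object Matching via the Graph Connection Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the cycle inconsistencies of a multi-object matching problem reveal about its corruption. Two instances are called twins if their products along every closed walk have the same cycle type. Twins cannot be distinguished by cycle-edge message passing or by the spectrum of any reweighted graph connection Laplacian. For $m=2^k-1$ keypoints per object, we construct twins on a very large graph such that at most a fraction $\delta$ of the matches of the first is wrong, while no consistent matching retains more than a fraction $((m+1)/2)^{-\delta/2}$ of the second. We prove a converse on every connected graph. It shows that the threshold $\delta\asymp1/\log m$ is optimal, and that the exponent $\delta/2$ is asymptotically optimal when $1/\log m\ll\delta\ll1$. For a single corrupted node, we show that the best affinity can drop from $s$ to order $s^2$ between twins, and no further.

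## 1 Introduction

Multi-object matching asks for consistent correspondences among the keypoints of $n$ objects, given unreliable matches between some pairs of them. It is a basic step in structure from motion. When each object has $m$ keypoints and each pairwise match is a bijection, it is known as permutation synchronization (PS).

A successful approach to PS first estimates how corrupted each measurement is. Shi, Li and Lerman [16] do this with powers of a repeatedly reweighted graph connection Laplacian (GCL). Their procedure is a matrix form of cycle-edge message passing (CEMP) [14], and it accesses the data only through the inconsistencies of closed walks.

If the endpoints of an edge are joined by a path of exactly correct measurements, one cycle reveals the corruption of that edge. This underlies Proposition 4.1 of [16] and the good-cycle condition of [14]. However, a measured permutation is often mostly correct without being exactly correct. Lerman and Shi [14, §3.1] point out that in general it is unclear whether cycle inconsistencies carry enough information, and [16] proposes extending GCL-based guarantees to other corruption models. We determine how far corruption estimation from cycles can go when the exactly correct paths are removed.

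### 1.1 Relevant Works

The recovery guarantees of [11, 14, 15, 16] for PS and its partial version assume a supply of exactly correct edges. For orthogonal synchronization, the GCL spectrum bounds the optimal cost in terms of the spectral gap of the graph [1]. On the complete graph, 3-cycles determine the optimal PS cost within a factor of 3, by [6, Proposition 3.2] and the triangle inequality.

The closest work concerns unique games. Khot and Vishnoi [12] constructed instances with semidefinite value $1-\delta$ and true value $m^{-\Omega(\delta)}$. This shows that one relaxation is misleading, but leaves open whether another function of the same Laplacians detects the corruption. We rule out all functions of the cycle data, by making the orthogonal change of basis carry the bad instance to another instance *of permutations*. We borrow from [12] the idea of dividing a noise graph by a symmetry group.

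In the other direction, Charikar, Makarychev and Makarychev [7] round semidefinite value $1-\delta$ to value $1-O(\sqrt{\delta\log m})$, or to roughly $m^{-\delta/(2-\delta)}$. Part (c) of our Theorem 4.1 adapts their second result. Part (a) is linear in $\delta$, which rounding the relaxation cannot achieve.

Group actions with equal characters go back to Gassmann and underlie Sunada's isospectral manifolds [18]. The pair given by points and hyperplanes is classical, see [3]. Cospectral gain graphs that are not switching isomorphic are studied in [4, 5], and [8] asks when cycle traces determine an $SU(2)$ connection. We are not aware of earlier sharp bounds on how far the synchronization costs of such pairs can differ.

### 1.2 This Work

Our contributions are the following.

- For $m=2^k-1$ and any $\delta\in(0,1)$, we construct twins such that one has corruption at most $\delta$ and the other has optimal affinity at most $((m+1)/2)^{-\delta/2}$ (Theorem 3.1). The graph is specially built, and its size is superexponential in $m$.
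- On every connected graph, we show that cycle inconsistencies determine the fraction of matches that must be deleted to reach consistency, within a factor $4\log_2(2m)$ (Theorem 4.1). This is a statement about information and does not give an efficient algorithm.
- Along $m=2^k-1$, these bounds identify the order $\log m$ of this factor, the threshold $1/\log m$, and the constant in the exponent for $1/\log m\ll\delta\ll1$ (Corollary 4.2).
- When all corrupted edges meet one node, we prove a square law for the affinity at that node. It is tight within a factor of 2 on a family of complete graphs (Theorem 5.1).

We define the setting in §2, give the construction in §3 and state its converse in §4. A single corrupted node is treated in §5, and §6 concludes. The main proofs are in the appendix.

## 2 Preliminaries

### 2.1 Permutation Synchronization

Let $G([n],E)$ be a connected simple graph with $n\ge2$. Let $\mathscr P_m$ be the group of $m\times m$ permutation matrices, $m\ge2$. An *instance* $X$ consists of measurements $X_{ij}=X_{ji}^\top\in\mathscr P_m$ for $ij\in E$. A *keypoint* is a pair $(i,a)\in[n]\times[m]$. A *match* joins $(i,a)$ and $(j,a')$ when $X_{ij}(a,a')=1$.

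A *labeling* is a family of injections $\phi_i:[m]\to\Lambda$ into a common finite set. It *keeps* a match if both ends have the same label, and otherwise *breaks* it. Let $\mathrm{val}^+(X)$ be the largest fraction of matches kept by a labeling. Restricting to $\Lambda=[m]$ gives

$$\mathrm{val}(X)=\max_{P_i\in\mathscr P_m}\frac1{|E|}\sum_{ij\in E}\frac{\langle X_{ij},P_iP_j^\top\rangle}{m}\le \mathrm{val}^+(X),$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The summands are the *affinities* of [16].

Put $\mathrm{cost}=1-\mathrm{val}$ and $\mathrm{cost}^+=1-\mathrm{val}^+$. The first is the normalized least squares optimum. The second is the smallest fraction of matches whose deletion leaves no path between two keypoints of the same object.

### 2.2 The Graph Connection Laplacian and Twins

Given symmetric edge weights $w_{ij}$, let $S$ be the block matrix with blocks $w_{ij}X_{ij}$. The GCL is $D\otimes I_m-S$, where $D$ is the weighted degree matrix [17]. For a closed walk $\gamma$, let $X_\gamma$ be the product of the measurements along it.

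**Proposition 2.1.** *For instances $X,Y$ on $G$, the following are equivalent.*

1. *$\operatorname{Tr}X_\gamma=\operatorname{Tr}Y_\gamma$ for every closed walk $\gamma$.*
2. *$X_\gamma$ and $Y_\gamma$ are conjugate in $\mathscr P_m$ for every closed walk $\gamma$.*
3. *There are orthogonal matrices $U_i$ such that $Y_{ij}=U_iX_{ij}U_j^\top$ for all $ij\in E$.*

**Definition 2.2.** Such instances are *twins*. A possibly randomized method is *cycle-based* if the law of its output depends only on $G$ and the conjugacy classes of the $X_\gamma$.

By item 2, CEMP is cycle-based for every bi-invariant metric, family of cycles and reweighting rule. By item 3, one block diagonal orthogonal matrix conjugates the GCLs of twins for all weights at once. Thus GCL spectra, vector diffusion distances and the numbers $\langle S^l[i,j],X_{ij}\rangle$ are cycle-based. In particular, so is Algorithm 1 of [16], with any power $l$, any parameters and any number of iterations.

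Methods that inspect individual keypoints need not be cycle-based. For example, our lower bounds do not cover the projection onto $\mathscr P_m$ in Algorithm 2 of [16].

## 3 Limitations of Cycle-Based Methods

**Theorem 3.1.** *Let $k\ge2$, $m=2^k-1$, $N=2^{k-1}$ and $0<\delta<1$. There are twins $X,Y$ on a connected simple graph with the following properties.*

*(a) There is a labeling of $X$ by $[m]$ that breaks at most a fraction $\delta$ of the matches at each keypoint. In particular, $\mathrm{val}(X)\ge1-\delta$.*

*(b) $\mathrm{val}(Y)\le\mathrm{val}^+(Y)\le N^{-(1-\sqrt{1-\delta})}\le N^{-\delta/2}$.*

### 3.1 The Construction

Index the keypoints of each object by $\Omega=\mathbb F_2^k\setminus\{0\}$, and let $\Gamma=GL_k(\mathbb F_2)$. Define the representation $\Pi$ of $\Gamma$ by $\Pi(g)(x,x')=\mathbf 1_{\{x=gx'\}}$. Given *marks* $g_{ij}=g_{ji}^{-1}\in\Gamma$ on the edges of a connected graph, set

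$$X_{ij}=\Pi(g_{ij}),\qquad Y_{ij}=\Pi(g_{ij}^{-\top}).\tag{1}$$

Thus $X$ matches the points of a projective space and $Y$ matches its hyperplanes. The map $g\mapsto g^{-\top}$ is an automorphism of $\Gamma$, and it preserves $\operatorname{Tr}\Pi(g)=2^{\dim\ker(g-I)}-1$. Hence $X$ and $Y$ are twins.

To choose the graph, let $\Sigma$ be the set of bijections $\sigma:[m]\to\Omega$. The group $\Gamma$ acts freely on $\Sigma$ by composition. Let $R$ contain one representative of each orbit. Consider the continuous-time chain on $\Sigma$ that jumps from $\sigma$ to $\tau\sigma$ at rate $1/(m-1)$ for each transposition $\tau$ of $\Omega$. Its transition probabilities at time $s>0$ satisfy

$$T_s(\sigma,\sigma')=T_s(\sigma',\sigma)=T_s(g\sigma,g\sigma')>0\qquad(g\in\Gamma).\tag{2}$$

Set $t=-\ln(1-\delta)$ and take a large integer $J$. The graph is bipartite, and each side has $J$ nodes of each *type* $\rho\in R$. Consider a left node $i$ of type $\rho$ and a right node $j$ of type $\rho'$. For each $g\in\Gamma$, with probability $T_t(\rho,g\rho')$ we join them by an edge marked $g_{ij}=g$. These outcomes are mutually exclusive, and with the remaining probability there is no edge. Different pairs are independent.

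A type labels the points, and this labeling changes little along a typical edge. This gives (a). The next lemma shows that hyperplanes have no comparably stable labeling. Norms, inner products and expectations on $\Sigma$ use the uniform probability measure.

Call $f:\Sigma\times\Omega\to[0,1]$ *admissible* if, for all $g,\sigma,h$,

$$f(g\sigma,g^{-\top}h)=f(\sigma,h)\qquad\text{and}\qquad\sum_{h'\in\Omega}f(\sigma,h')\le1.$$

The second condition expresses that a label is used at most once in each object.

**Lemma 3.2.** *Let $f$ be admissible, $h_0\in\Omega$, $F=f(\cdot,h_0)$ and $\kappa=(m+1)/(m-1)$. For all $s\ge0$,*

$$\|T_sF\|_2^2\le N^{-(1-e^{-\kappa s})}\,\mathbb EF.$$

The bound $\mathbb EF\le1/m$ alone would not suffice, since the event $\sigma(1)=x$ has measure $1/m$ and is very stable. The proof uses admissibility to show that $F$ has small mean on every member of a large family of hypercubes inside $\Sigma$.

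### 3.2 Consequences for Corruption Estimation

**Corollary 3.3.** *Fix $m,N,\delta$ as in Theorem 3.1, and let $X,Y$ be the twins constructed there.*

*(a) For $Z\in\{X,Y\}$, let $A^Z$ be the affinities of any least squares solution. Every cycle-based estimate $\hat A$ satisfies, on at least one of the two inputs,*

$$\mathbb E\,\frac1{|E|}\sum_{ij\in E}|\hat A(i,j)-A^Z(i,j)|\ge\frac{1-\delta-N^{-\delta/2}}2.$$

*(b) Join two copies of the graph by an edge with measurement $I_m$. Place $X$ on a uniformly random copy and $Y$ on the other. No cycle-based method identifies the copy carrying $X$ with probability above $1/2$.*

*Proof.* In (a), $\hat A$ has the same law on both inputs, while the mean of $A^Z$ is $\mathrm{val}(Z)$. Apply the triangle inequality. In (b), the two possible inputs are exchanged by applying $g\mapsto g^{-\top}$ to all marks, so they are twins. ∎

When $\delta\to0$ and $\delta\ln m\to\infty$, the bound in (a) tends to $1/2$. The constant estimate $\hat A\equiv1/2$ never does worse than this.

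## 4 Theoretical Guarantees for Twins

We next show that no graph hides substantially more corruption. Put $\Psi(\eta)=\eta+2\eta\ln(1+1/\eta)$, with $\Psi(0)=0$. This function is increasing and concave.

**Theorem 4.1.** *Let $X,Y$ be twins on any connected graph, with any $m\ge2$. Suppose that $\mathrm{cost}^+(X)\le\delta$, where $\delta>0$. Then:*

*(a) $\mathrm{cost}^+(Y)\le4\delta\log_2(2m)$.*

*(b) $\mathrm{cost}(Y)\le\Psi\big(4\delta\log_2(2m)\big)$.*

*(c) If $\delta\le1/4$, then $\mathrm{val}(Y)\ge m^{-\delta/(2-\delta)}\exp\big(-C(1+\sqrt{\delta\ln m})\big)$ for an absolute constant $C$.*

In particular, the minimum of $\mathrm{cost}^+$ over all twins of the input is a cycle-based estimate that is correct within a factor $4\log_2(2m)$.

The idea of (a) is to turn each row of $U_i$ into a probability distribution on signed labels. Since $X$ consists of permutations, the distributions at matched keypoints of $Y$ are on average within $\delta$ in total variation. Since the rows are orthogonal, $O(\log m)$ samples separate the keypoints of one object.

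To combine the two theorems, let $V(m,\delta)$ be the infimum of $\mathrm{val}(Y)$ over all connected graphs and all twins with $\mathrm{val}(X)\ge1-\delta$.

**Corollary 4.2.** *Let $m=2^k-1\to\infty$ and $\delta=\delta(m)\in(0,1)$.*

1. *$V(m,\delta)\to1$ if and only if $\delta\ln m\to0$, and $V(m,\delta)\to0$ if and only if $\delta\ln m\to\infty$.*
2. *If $\delta\to0$ and $\delta\ln m\to\infty$, then $V(m,\delta)=m^{-(1/2+o(1))\delta}$.*
3. *For each such $m$, the supremum of $\mathrm{cost}^+(Y)/\mathrm{cost}^+(X)$ over twins with $\mathrm{cost}^+(X)>0$ lies between $\frac12\ln\frac{m+1}2$ and $4\log_2(2m)$.*

*Proof.* Theorem 3.1 gives $V\le N^{-\delta/2}$. Theorem 4.1(b) gives $V\to1$ when $\delta\ln m\to0$. Theorem 4.1(c) bounds $V$ away from zero along any subsequence on which $\delta\ln m$ is bounded, and it gives the lower bound in item 2.

For item 3, the upper bound is Theorem 4.1(a). That bound also shows that $\mathrm{cost}^+(X)>0$ in Theorem 3.1. The ratio there is at least $(1-N^{-\delta/2})/\delta$, and we let $\delta\to0$ with $m$ fixed. ∎

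## 5 A Square Law for Nonuniform Corruption

In the superspreader model of [16], all corrupted edges meet one node $i_0$. We keep this topology, but do not assume that any edge at $i_0$ is exactly correct.

Call $X$ *star-corrupted* if the graph without $i_0$ is connected and, on its edges, $X_{jl}=P_jP_l^\top$ for some $P_j\in\mathscr P_m$. The $P_j$ are unique up to a common right factor. The best mean affinity at $i_0$ is

$$s(X)=\max_{P\in\mathscr P_m}\frac1{m\deg(i_0)}\sum_{j:\,i_0j\in E}\langle X_{i_0j},PP_j^\top\rangle.$$

**Theorem 5.1.** *Every twin $Y$ of a star-corrupted instance $X$ is star-corrupted and satisfies $s(Y)\ge s(X)^2$. Conversely, for every prime power $r$ there are star-corrupted twins on the complete graph with $r^2+1$ nodes, with $m=r^4+r^2$, such that*

$$s(X)\ge\frac1r\qquad\text{and}\qquad s(Y)\le\frac2{r^2+1}<2s(X)^2.$$

Thus cycle-based methods cannot estimate the affinity at a corrupted node within any constant factor, even when the graph is complete and all other edges are correct.

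## 6 Conclusion

On general graphs, cycle inconsistencies certify that a matching problem is nearly consistent when its corruption is $o(1/\log m)$. When the corruption is much larger than $1/\log m$, they can coincide with those of an instance in which almost no match can be retained. Longer cycles, other bi-invariant metrics and further reweighting do not change this, so better estimates must use keypoint-level information.

We leave three questions open. The first is whether graphs of size polynomial in $m$ exhibit the same gap. The second is the exact exponent of $V(m,\delta)$ for fixed $\delta\le1/4$, which we place between $1-\sqrt{1-\delta}$ and $\delta/(2-\delta)$. The third is whether the logarithm inside $\Psi$ can be removed from Theorem 4.1(b).

# Appendix

## A Proofs

### A.1 Proof of Proposition 2.1

This is the standard transplantation argument. Items 2 and 3 each imply item 1. Applying item 1 to repetitions of $\gamma$ shows that corresponding powers of $X_\gamma$ and $Y_\gamma$ have equally many fixed points. These numbers determine the cycle type, which gives item 2.

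To derive item 3, relabel the keypoints of each instance so that both equal $I_m$ on a fixed spanning tree. Every word in the measurements is then the product along a closed walk. The pairs $(X_{ij},Y_{ij})$ generate a finite subgroup of $\mathscr P_m\times\mathscr P_m$. By item 1, its two projections are real representations with equal characters.

Hence there is an invertible real $B$ with $Y_{ij}B=BX_{ij}$ for all $ij\in E$. The matrix $B^\top B$ commutes with every $X_{ij}$, so $B(B^\top B)^{-1/2}$ is an orthogonal intertwiner. Undoing the relabelings gives item 3. ∎

### A.2 Proof of Lemma 3.2

We use Gross's inequality [10]. For a real function $F$ on a discrete cube with the uniform measure and coordinate flips $\tau$,

$$\frac12\sum_\tau\mathbb E(F-F\circ\tau)^2\ge\mathbb E\Big[F^2\ln\frac{F^2}{\mathbb EF^2}\Big].\tag{3}$$

If $F\ge0$ is not identically zero, the right side is at least

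$$\mathbb EF^2\cdot\ln\frac{\mathbb EF^2}{(\mathbb EF)^2}.\tag{4}$$

This follows from Jensen's inequality for $\ln(1/F)$ under the density $F^2/\mathbb EF^2$.

Now let $F=f(\cdot,h_0)$. We may assume that $\mathbb EF>0$.

**Step 1: Cubes on which $F$ is small.** Fix $v\in\Omega$ with $h_0^\top v=1$. Let $\mathcal T_v$ be the set of transpositions exchanging $x$ and $x+v$, for $x\notin\{0,v\}$. They have disjoint supports. Therefore the orbits in $\Sigma$ of the group $K_v$ that they generate are discrete cubes, with coordinate flips $\mathcal T_v$.

There are $N$ vectors $z\in\mathbb F_2^k$ with $z^\top v=0$. For each of them, the map $g_z=I+vz^\top$ exchanges $x$ and $x+v$ when $z^\top x=1$, and fixes all other points. Thus $g_z\in K_v\cap\Gamma$. The vectors $g_z^\top h_0=h_0+z$ are distinct and nonzero. By admissibility,

$$\sum_zF(g_z\sigma)=\sum_zf(\sigma,h_0+z)\le1.$$

Averaging over an orbit $c$ of $K_v$ gives $\mathbb E_cF\le1/N$.

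**Step 2: An energy bound.** Apply (3) and (4) on each cube $c$ where $F$ is not identically zero, and use $(\mathbb E_cF)^2\le\mathbb E_cF/N$. We obtain

$$\frac12\sum_{\tau\in\mathcal T_v}\mathbb E_c(F-F\circ\tau)^2\ge\mathbb E_cF^2\cdot\ln\frac{N\,\mathbb E_cF^2}{\mathbb E_cF}.$$

By the log-sum inequality, the same bound holds with $\mathbb E$ in place of $\mathbb E_c$. There are $N$ choices of $v$, and the sets $\mathcal T_v$ are pairwise disjoint. Summing over them gives

$$\sum_{\text{all }\tau}\mathbb E(F-F\circ\tau)^2\ge2N\|F\|_2^2\ln\frac{N\|F\|_2^2}{\mathbb EF}.\tag{5}$$

**Step 3: Integration.** We integrate (5) in the manner of a Nash inequality [9]. By (2), applying $T_s$ in the first variable preserves admissibility. Hence (5) holds for $F_s=T_sF$, and $\mathbb EF_s=\mathbb EF$. The definition of the chain gives

$$\frac d{ds}\|F_s\|_2^2=-\frac1{m-1}\sum_{\text{all }\tau}\mathbb E(F_s-F_s\circ\tau)^2.$$

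Since $2N/(m-1)=\kappa$, the function $w(s)=\ln(N\|F_s\|_2^2/\mathbb EF)$ satisfies $w'\le-\kappa w$. Also $w(0)\le\ln N$, because $0\le F\le1$. Thus $w(s)\le e^{-\kappa s}\ln N$, which is the claim. ∎

### A.3 Proof of Theorem 3.1

We fix $k$ and $\delta$ and show that the construction succeeds with probability tending to one as $J\to\infty$ (w.h.p.). Implicit constants may depend on $k$ and $\delta$.

By (2), each left-right pair is an edge with probability bounded below. Hence w.h.p. any two nodes on the same side have a common neighbor, and the graph is connected. Also $T_t(\rho,g\rho')=T_t(\rho',g^{-1}\rho)$, so the two sides play symmetric roles. Each node has expected degree $J$. By Hoeffding's inequality, w.h.p. all degrees are $(1+o(1))J$, and so $|E|=(1+o(1))J^2|R|$.

**Part (a).** Label keypoint $x$ at a node of type $\rho$ by $\rho^{-1}(x)$. On an edge marked $g$ that leads to type $\rho'$, it is matched to $g^{-1}x$, whose label is $(g\rho')^{-1}(x)$. The expected number of broken matches at this keypoint is therefore

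$$J\cdot\Pr\big(\sigma_t^{-1}(x)\ne\rho^{-1}(x)\big),$$

where $\sigma_t$ is the chain started at $\rho$. This event requires a jump that moves $x$. Such jumps have total rate one, so at least one occurs with probability $1-e^{-t}=\delta$. The probability of the event is strictly smaller than $\delta$, since two jumps may cancel. Hoeffding's inequality and a union bound over the $O(J)$ keypoints prove (a).

**Part (b).** Fix a labeling $\phi$ before sampling the edges. We may take $\Lambda=[nm]$. For a label $\ell$, let $f^0_\ell(\rho,h)$ be the fraction of left nodes $i$ of type $\rho$ with $\phi_i(h)=\ell$. Define $f^1_\ell$ in the same way on the right.

Since $\Gamma$ acts freely on $\Sigma$, the rule $f(g\rho,g^{-\top}h)=f(\rho,h)$ extends these functions to $\Sigma\times\Omega$. They are admissible because each $\phi_i$ is injective. Fix $h_0$ and put $F^b_\ell=f^b_\ell(\cdot,h_0)$. Then $\sum_\ell F^b_\ell\equiv1$ for $b=0,1$.

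An edge marked $g$ matches $h$ with $g^\top h$ in $Y$, and $f^1_\ell(\rho',g^\top h)=f^1_\ell(g\rho',h)$. Hence the expected number of kept matches is

$$J^2\sum_\ell\sum_{\rho\in R}\sum_{h\in\Omega}f^0_\ell(\rho,h)\sum_{\sigma\in\Sigma}T_t(\rho,\sigma)f^1_\ell(\sigma,h)
=J^2|R|\,m\sum_\ell\langle F^0_\ell,T_tF^1_\ell\rangle.$$

The equality holds because $f^0_\ell\cdot T_tf^1_\ell$ is $\Gamma$-invariant on $\Sigma\times\Omega$, and $\Gamma$ is transitive on $\Omega$. Its averages over $R\times\Omega$, $\Sigma\times\Omega$ and $\Sigma\times\{h_0\}$ therefore coincide.

By symmetry of $T_{t/2}$, Lemma 3.2 and two applications of Cauchy–Schwarz,

$$\sum_\ell\langle F^0_\ell,T_tF^1_\ell\rangle
\le N^{-(1-e^{-\kappa t/2})}\sum_\ell\sqrt{\mathbb EF^0_\ell\,\mathbb EF^1_\ell}
\le N^{-(1-e^{-\kappa t/2})}.$$

Since $\kappa>1$, this is smaller than $N^{-(1-\sqrt{1-\delta})}$ by a positive amount independent of $J$ and $\phi$.

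The number of kept matches is a sum of $J^2|R|^2$ independent variables in $[0,m]$. For fixed $\xi>0$, it exceeds its mean by $\xi J^2$ with probability $e^{-\Omega(J^2)}$. There are at most $(nm)^{nm}=e^{O(J\ln J)}$ labelings. A union bound with sufficiently small $\xi$ proves the bound on $\mathrm{val}^+(Y)$. Finally, $1-\sqrt{1-\delta}\ge\delta/2$. ∎

### A.4 Reducing the Number of Labels

**Lemma A.1.** *Every instance $Z$ satisfies $\mathrm{cost}(Z)\le\Psi(\mathrm{cost}^+(Z))$ and $\mathrm{val}(Z)\ge e^{-2}\,\mathrm{val}^+(Z)$.*

*Proof.* Take a labeling that attains $\mathrm{val}^+(Z)$. For the first bound we use the random-permutation algorithm of [2, §2.1]. In round $l=1,\dots,m$, draw an independent uniform order on $\Lambda$, shared by all nodes. Each node takes the first of its remaining old labels and renames it $l$.

Consider an edge with $b\ge1$ broken matches. Initially each endpoint has at most $b$ labels that the other lacks. This number never increases, because the intersection of the two remaining sets loses at most one element per round.

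The endpoints choose different labels only if the first element of the union is outside the intersection. With $s$ labels remaining at each endpoint, this has probability at most $2b/(s+b)$. Each newly broken match can be charged to a distinct round of this kind, namely the round in which its end at a fixed endpoint is renamed. The expected number of broken matches is thus at most

$$b+\sum_{s=1}^m\frac{2b}{s+b}\le b+2b\ln(1+m/b)=m\Psi(b/m).$$

If $b=0$, no match is broken. Average over edges and use concavity.

For the second bound, map the old labels independently and uniformly to $[m]$. A keypoint receives the image of its label if no other keypoint of its node has that image. Complete each node to a bijection arbitrarily. A kept match survives with probability at least $(1-1/m)^{2m-2}\ge e^{-2}$. ∎

### A.5 Proof of Theorem 4.1

Let $\phi$ be a labeling that attains $\mathrm{val}^+(X)$. Let $\delta_{ij}$ be the fraction of matches that it breaks on $ij$, so the mean of the $\delta_{ij}$ is at most $\delta$. Take the matrices $U_i$ from Proposition 2.1.

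#### A.5.1 Parts (a) and (b)

For a keypoint $x=(i,a)$ of $Y$, let $p_x$ be the distribution on $\Lambda\times\{\pm1\}$ that gives mass $U_i(a,b)^2$ to $(\phi_i(b),\operatorname{sign}U_i(a,b))$, for each $b$ with $U_i(a,b)\neq0$.

*Matched keypoints have close distributions.* Suppose that $Y_{ij}(a,a')=1$ and $X_{ij}(b,b')=1$. The $(a,b')$ entry of $Y_{ij}U_j=U_iX_{ij}$ reads $U_j(a',b')=U_i(a,b)$. Hence, for $y=(j,a')$,

$$d_{\rm TV}(p_x,p_y)\le\epsilon_{xy}:=\sum_{b\text{ broken on }ij}U_i(a,b)^2.\tag{6}$$

The columns of $U_i$ are unit vectors, so the mean of $\epsilon_{xy}$ over the matches of $Y$ on $ij$ is $\delta_{ij}$.

*Keypoints of one node have separated distributions.* Let $\tilde x=(i,\tilde a)\ne x$. Orthogonality of the rows gives

$$\sum_\omega\min\{p_x(\omega),p_{\tilde x}(\omega)\}\le\sum_b\big(U_i(a,b)U_i(\tilde a,b)\big)_+=\frac12\sum_b|U_i(a,b)U_i(\tilde a,b)|\le\frac12.\tag{7}$$

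We now use correlated sampling [13]. Draw a shared sequence of independent uniform pairs $(\omega,u)\in(\Lambda\times\{\pm1\})\times[0,1]$. Keypoint $x$ takes the first $\omega$ with $u<p_x(\omega)$, so its sample has law $p_x$. Two distributions at total variation distance $d$ accept the same pair with probability $(1-d)/(1+d)\ge1-2d$. By (6), matched keypoints get different samples with probability at most $2\epsilon_{xy}$. By (7), two keypoints of one node get equal samples with probability at most $1/2$.

Repeat this independently to give each keypoint an infinite string, and put $K=\lceil2\log_2m\rceil$. Label a keypoint by its shortest prefix of length at least $K$ that no other keypoint of its node shares. Almost surely this is a labeling. A given label is longer than $K$ with probability at most $(m-1)2^{-K}\le1/m$.

If $\delta_{ij}=0$, all matched keypoints on $ij$ have identical strings. They then have identical labels, and no match is broken. Otherwise $\delta_{ij}\ge1/m$. A match is broken only if the first $K$ samples differ or one of its two labels is longer than $K$. The expected broken fraction on $ij$ is therefore at most

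$$2K\delta_{ij}+2/m\le(2K+2)\delta_{ij}\le4\delta_{ij}\log_2(2m).$$

Averaging over edges proves (a). Lemma A.1 then gives (b). ∎

#### A.5.2 Part (c)

We use Gaussian thresholding, as in [7]. A random labeling gives $\mathrm{val}(Y)\ge1/m$, so by enlarging $C$ we may assume that $m$ exceeds an absolute constant.

Let $\Phi_i$ be the $m\times|\Lambda|$ zero-one matrix of $\phi_i$. For $x=(i,a)$, let $u_x$ be row $a$ of $U_i\Phi_i$. The vectors at each node are orthonormal. For a match $xy$ of $Y$, put $\zeta_{xy}=1-\langle u_x,u_y\rangle\ge0$. The mean of the $\zeta_{xy}$ is at most $\delta$, because

$$\langle Y_{ij},U_i\Phi_i\Phi_j^\top U_j^\top\rangle=\langle X_{ij},\Phi_i\Phi_j^\top\rangle=m(1-\delta_{ij}).$$

Let $Q$ be the standard Gaussian tail function and $\theta=\sqrt{2\ln m}$. In each of infinitely many independent rounds, draw a standard Gaussian vector $g$. *Select* $x$ if it is the only keypoint of its node with $\langle g,u_x\rangle>\theta$. Label each keypoint by the first round in which it is selected. Almost surely this is a labeling. Considering the first round that selects $x$ or $y$ gives

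$$\Pr(xy\text{ is kept})\ge\frac{\Pr(\text{one round selects both})}{2Q(\theta)}.\tag{8}$$

Fix a match with $\zeta=\zeta_{xy}\le1/2$. Put $\alpha=\sqrt{1-\zeta/2}$ and $\beta=\sqrt{\zeta/2}$. Choose orthonormal vectors $e_1,e_2$ with $u_x=\alpha e_1+\beta e_2$ and $u_y=\alpha e_1-\beta e_2$. Write $g_l=\langle g,e_l\rangle$ and $\theta'=(\theta+\beta)/\alpha$. On the event

$$\mathcal B=\{\theta'<g_1\le\theta'+1,\ |g_2|\le1\},$$

both $x$ and $y$ exceed the threshold.

We check that they are likely to be alone. The unit vector $w=\beta e_1-\alpha e_2$ is orthogonal to $u_x$. On $\mathcal B$ we have $|\langle g,w\rangle|\le\theta/\sqrt3+2\le2\theta/3$. For every other keypoint $\tilde x$ at the node of $x$, the projection of $u_{\tilde x}$ onto $\operatorname{span}(e_1,e_2)$ is $c_{\tilde x}w$, and $\sum c_{\tilde x}^2\le1$.

Given $g_1,g_2$, the variable $\langle g,u_{\tilde x}\rangle$ is Gaussian with mean $c_{\tilde x}\langle g,w\rangle$ and variance at most one. At most $\theta^4$ of the coefficients satisfy $|c_{\tilde x}|>\theta^{-2}$. Given $\mathcal B$, the probability that some $\tilde x$ exceeds the threshold is therefore at most

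$$mQ(\theta-1/\theta)+\theta^4Q(\theta/3)=O(1/\theta).$$

The same holds at the node of $y$. For large $m$, both are thus selected with probability at least $\Pr(\mathcal B)/2$.

We have $\theta'\le2\theta$ and $\theta'^2-\theta^2=\theta^2\zeta/(2-\zeta)+O(1+\theta\sqrt\zeta)$. Moreover, both $Q(u)$ and $Q(u)-Q(u+1)$ are of order $e^{-u^2/2}/u$ for $u\ge1$. Hence (8) gives

$$\Pr(xy\text{ is kept})\ge m^{-\zeta/(2-\zeta)}\exp\big(-O(1+\sqrt{\zeta\ln m})\big).\tag{9}$$

Finally, let $\lambda=\delta\ln m$ and $\bar\zeta=\delta(2+\lambda)/(1+\lambda)\le1/2$. By Markov's inequality, at least a fraction $1/(2+\lambda)$ of the matches have $\zeta_{xy}\le\bar\zeta$. The derivative of $\zeta/(2-\zeta)$ is below one on $[0,1/2]$, so

$$\frac{\bar\zeta}{2-\bar\zeta}\ln m\le\frac\delta{2-\delta}\ln m+1.$$

Averaging (9) over the matches and using $\ln(2+\lambda)=O(1+\sqrt\lambda)$ proves the stated bound for $\mathrm{val}^+(Y)$. Lemma A.1 transfers it to $\mathrm{val}(Y)$. ∎

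### A.6 Proof of Theorem 5.1

**The inequality.** Every closed walk avoiding $i_0$ has product $I_m$ in $X$, and hence in $Y$. Thus $Y$ is star-corrupted. Relabel both instances so that all edges avoiding $i_0$ carry $I_m$. By connectivity, the matrices $U_j$ with $j\ne i_0$ in Proposition 2.1 equal one matrix $U$.

Let $M_X$ and $M_Y$ be the means of $X_{i_0j}$ and $Y_{i_0j}$ over the neighbors $j$ of $i_0$. Then $M_Y=U_{i_0}M_XU^\top$. Since $M_Y$ is an average of permutation matrices,

$$m\,s(Y)=\max_P\langle P,M_Y\rangle\ge\|M_Y\|_F^2=\|M_X\|_F^2\ge\frac{\max_P\langle P,M_X\rangle^2}{m}=m\,s(X)^2.$$

**The example.** Let $q=r^2$ and choose $\omega\in\mathbb F_q\setminus\mathbb F_r$. We use a subfield configuration of the kind considered by Wolff [19]:

$$B=\Big\{\Big(\frac1{x+\omega},\frac y{x+\omega}\Big):x,y\in\mathbb F_r\Big\}\subset\mathbb F_q^2.$$

It has $q$ points, and every parallel class contains a line with $r$ of them. For vertical lines, fix $x$. Any other slope has the form $d-c\omega$ with $c,d\in\mathbb F_r$. The $r$ points with $y=cx+d$ lie on a line of that slope, since

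$$\frac{cx+d}{x+\omega}=c+\frac{d-c\omega}{x+\omega}.$$

The translation group of $\mathbb F_q^2$ has two actions of degree $m=q^2+q$. The first is on the affine lines. The second is on the $q^2$ points together with $q$ extra fixed symbols. A nonzero translation has exactly $q$ fixed elements in each action, so their characters agree.

Take the complete graph on $\{i_0\}\cup B$. Mark the edge $i_0b$ with translation by $b$, and all other edges with the zero translation. Let $X$ use the first action and $Y$ the second. These instances are star-corrupted twins.

In each parallel class, choose a line containing $r$ points of $B$. Let $P$ act on that class as translation by one of these points. On that class, $P$ agrees with translation by each of the $r$ points. Hence $s(X)\ge r/q=1/r$.

In $M_Y$, all entries of the $q^2$ rows indexed by points are at most $1/q$. Each of the other $q$ rows contributes at most one to $\langle P,M_Y\rangle$, for any $P\in\mathscr P_m$. Therefore

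$$s(Y)\le\frac{q+q}{q^2+q}=\frac2{r^2+1}.\qquad∎$$
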